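\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\viol}{viol}

\begin{document}
\title{Safe Equilibrium in Shuffled Two-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a safe equilibrium, player $i$ is adversarial with probability $\epsilon_i$ and rational otherwise. Like Nash equilibrium, it is PPAD-hard to compute in the worst case. We ask whether the two concepts remain equally hard when the opponent's preferences are random. Take any two-player game and assign player 2's payoff columns to that player's actions in uniformly random order. For every fixed rational $(\epsilon_1,\epsilon_2)$, we determine the supremum of the probabilities with which a polynomial-time algorithm can be guaranteed to find an exact safe equilibrium, assuming that PPAD is not solvable in randomized polynomial time. It is $1$ when both parameters lie in $\{0,1\}$, which covers Nash equilibrium. It is $1-e^{-3/2}\approx 0.777$ when $\epsilon_1\in\{0,1\}$ and $0<\epsilon_2<1$, and it is $0$ when $0<\epsilon_1<1$. For $\epsilon_1=0$ and $0<\epsilon_2<1$, inverse-polynomial accuracy can be reached with any fixed probability below 1. For these parameters, and under the same assumption, exact computation must fail with constant probability even when player 2's payoffs are independent and uniform and only player 1's are worst-case.
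\end{abstract}

\section{Introduction}
An agent who doubts that its opponent is rational has to weigh the payoff of equilibrium play against the risk of being attacked. Ganzfried~\cite{G} formalized this tradeoff as \emph{$\epsilon$-safe equilibrium} ($\epsilon$-SE), in which player $i$ minimizes the other player's payoff with probability $\epsilon_i$ and best responds otherwise. The main intended use is $\epsilon_1=0<\epsilon_2$, where we are player 1 and distrust only the opponent. Ganzfried proves PPAD-hardness by a reduction from Nash equilibrium and evaluates algorithms on random games. The reduction confines the adversary to a dummy action, so it does not tell us whether safety adds any difficulty of its own. Nor does it apply to random games.

We ask how often a safe equilibrium can be computed against a random opponent. In a \emph{shuffled game} both payoff matrices are arbitrary, but the columns of player 2's matrix are permuted uniformly at random. A guarantee for all shuffled games applies to independent payoffs drawn from any one distribution, including the games in Ganzfried's experiments. Let $s(\epsilon)$ be the supremum of the probabilities with which a polynomial-time algorithm finds an exact $\epsilon$-SE in the shuffle of every game. Unless PPAD is solvable in randomized polynomial time, we show that for all rational $\epsilon$
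\begin{equation}\label{eq:main}
s(\epsilon_1,\epsilon_2)=
\begin{cases}
1 & \text{if } \epsilon_1,\epsilon_2\in\{0,1\},\\
1-e^{-3/2} & \text{if } \epsilon_1\in\{0,1\} \text{ and } 0<\epsilon_2<1,\\
0 & \text{if } 0<\epsilon_1<1.
\end{cases}
\end{equation}
The lower bounds are unconditional. Thus Nash equilibrium and maximin strategies can both be found with any fixed confidence, while every level of distrust between them meets the same barrier at about $77.7\%$.

The exponent $3/2$ is $1+\frac12$. If the rational opponent mixes over $k$ actions, we face a fixed-point problem in dimension $k-1$. Dimensions 0 and 1 can be solved by bisection, and we show that they produce an equilibrium with probability at least $1-e^{-1-1/2}-o(1)$. Dimension 2 is already PPAD-hard, because a cautious player responds by solving a linear program, and a linear program can evaluate a circuit. The barrier concerns high precision: for $\epsilon_1=0$ it disappears if an inverse-polynomial error is allowed.

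Earlier work on random games concerns Nash equilibrium. B\'ar\'any, Vempala and Vetta~\cite{BVV} find one efficiently with high probability when both matrices have independent Gaussian or uniform entries. Collevecchio, Lugosi, Vetta and Zhang~\cite{CLVZ} obtain expected polynomial time for Bernoulli entries, for nearly all parameters. These algorithms enumerate small supports for both players, whereas a cautious player may need a large support even against a pure rational opponent. Smoothed hardness of Nash equilibrium~\cite{CDT,BBHR} perturbs the entries of two matrices that were designed to fit each other, and shuffling destroys that fit. The closest model is the random permutation game studied by Savani and von Stengel~\cite{SvS}, which is the shuffle of two identity matrices. Its equilibria are supported on unions of cycles, and our hard instances build on this fact. We know of no earlier average-case analysis of safe equilibrium.

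Several of our tools are borrowed. The cautious player's linear program is the restricted Nash response of Johanson, Zinkevich and Bowling~\cite{JZB}. The hardness of planar fixed points and the simulation of circuits by linear programs are due to Mehta~\cite{M}. Bisection along a parametric linear program was used for rank-1 games by Adsul et al.~\cite{AGMS}. Our algorithm grows a set of actions as in the double oracle method~\cite{MGB}, and makes a short run from every starting action as in a heuristic of Codenotti, De Rossi and Pagan~\cite{CDP}. Its analysis uses the random-order entropy argument of Radhakrishnan~\cite{R}.

\section{Safe Equilibrium in Shuffled Games}
A two-player game consists of rational $d\times m$ matrices $A$ and $B$, giving the payoffs of player 1 (who picks a row) and player 2 (who picks a column). We write $[m]=\{1,\dots,m\}$, and $\Delta_m$ for the set of distributions on $[m]$. The parameters $\epsilon_1,\epsilon_2\in[0,1]$ are always fixed rationals.

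\begin{definition}[Ganzfried~\cite{G}]
A profile $(\sigma_1,\sigma_2)$ is an \emph{$\epsilon$-SE} if $\sigma_i=\epsilon_i\tau_i+(1-\epsilon_i)\rho_i$ for $i=1,2$, where
\[
\rho_1\in\argmax_{x\in\Delta_d}x^{T}A\sigma_2,\quad
\tau_1\in\argmin_{x\in\Delta_d}x^{T}B\sigma_2,\quad
\rho_2\in\argmax_{y\in\Delta_m}\sigma_1^{T}By,\quad
\tau_2\in\argmin_{y\in\Delta_m}\sigma_1^{T}Ay.
\]
\end{definition}

Given an $\epsilon$-SE, suitable $\rho_i$ and $\tau_i$ can be recovered by linear programming.

\begin{definition}
Let $b_1,\dots,b_m$ be the columns of $B$, and call their indices \emph{labels}. For a permutation $\pi$ of $[m]$, let $B_\pi$ be the matrix in which action $\pi(v)$ has payoff column $b_v$. The \emph{shuffle} of $(A,B)$ is $(A,B_\pi)$ with $\pi$ uniformly random. An algorithm has \emph{success rate} $s$ if, for every game, it outputs an exact $\epsilon$-SE of the shuffle with probability at least $s$, over $\pi$ and its own coins. We let $s(\epsilon)$ be the supremum of the success rates of randomized polynomial-time algorithms.
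\end{definition}

Our upper bounds use the hypothesis
\[
\text{(H)}\qquad\text{some problem in PPAD has no randomized polynomial-time algorithm.}
\]

For $\theta\in[0,1]$ and $\rho\in\Delta_m$ define
\[
\Phi_\rho(x)=(1-\theta)\,x^{T}A\rho+\theta\min_j\,(A^{T}x)_j,\qquad X(\rho)=\argmax_{x\in\Delta_d}\Phi_\rho(x).
\]

\begin{proposition}\label{pr:lp}
We have $x\in X(\rho)$ if and only if there is a $\tau\in\argmin_y x^TAy$ such that $x$ is a best response to $\theta\tau+(1-\theta)\rho$. Such a $\tau$ can be found in polynomial time.
\end{proposition}
\begin{proof}
For $\theta=0$ this is immediate. For $\theta>0$ the two conditions say that $(x,\tau)$ is a saddle point of the zero-sum game with payoff $(1-\theta)x^TA\rho+\theta x^TA\tau$, and $X(\rho)$ is the set of maximin strategies of that game.
\end{proof}

So finding a $(0,\theta)$-SE amounts to finding $x\in X(\rho)$ with $\rho$ a best response to $x$.

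\begin{proposition}\label{pr:dual}
$s(\epsilon_1,\epsilon_2)=s(1-\epsilon_1,1-\epsilon_2)$.
\end{proposition}
\begin{proof}
Exchanging $\rho_i$ with $\tau_i$ shows that the $\epsilon$-SE of $(A,B)$ are the $(1-\epsilon_1,1-\epsilon_2)$-SE of $(-B,-A)$. Given $(A,B_\pi)$, apply a fresh uniform permutation $\nu$ to the columns of both matrices. The permutations $\nu$ and $\nu\pi$ are independent, so conditionally on $\nu\pi$ the game $(-B_{\nu\pi},-A_\nu)$ is the shuffle of a fixed game. An algorithm for either parameter pair therefore gives one for the other with the same success rate.
\end{proof}

A \emph{linear circuit} is built from rational constants, addition, maximum, and multiplication by rational constants. It can compute minima and $\clip(t)=\min\{1,\max\{0,t\}\}$. Mehta~\cite[Theorem 14]{M} proved that it is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a linear circuit.

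It is equally hard to find a point $u$ with $\|F(u)-u\|_\infty\le\xi$, for a suitable $\xi\in(0,1)$ of polynomial bit length. Indeed, fixing which argument wins at each maximum gate, as at $u$, defines a polygon on which $F$ is affine. The minimum of $\|F(u')-u'\|_\infty$ on this polygon is the value of a linear program, so its denominator has polynomially many bits. If the minimum is at most a small enough $\xi$, it is zero. We fix such a $\xi$ and call such a $u$ a \emph{solution of $F$}.

\begin{proposition}\label{pr:circuit}
Fix $K\ge3$. From $F$ one can build in polynomial time a linear circuit computing a map $p:\Delta_K\to\Delta_K$ such that $\supp p(z)\subseteq\supp z$ for all $z$. If these two supports are equal and have at least three elements, then a solution of $F$ can be computed from $z$ in polynomial time.
\end{proposition}
\begin{proof}
Put $\kappa=1/(4K)$. For $c\in[K]$ and $i\in\{1,2,3\}$ the circuit computes
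\begin{align*}
P_c&=\textstyle\sum_{c'\le c}\clip(2Kz_{c'}), & I_{i,c}&=\clip(P_c-i+1)-\clip(P_{c-1}-i+1),\\
\zeta_i&=\textstyle\sum_c\min\{I_{i,c},z_c\}, & u&=\big(\clip((\zeta_1-\zeta_3)/\kappa),\ \clip((\zeta_2-\zeta_3)/\kappa)\big),
\end{align*}
where $P_0=0$, and then
\begin{align*}
f_c&=z_c-\kappa\max\big\{\min\{I_{1,c},F_1(u)\},\ \min\{I_{2,c},F_2(u)\}\big\},\\
h_c&=\clip\big(1-(\textstyle\max_{c'}f_{c'}-f_c)/(\kappa\xi)\big),\\
p_c&=\clip(h_1+\dots+h_c)-\clip(h_1+\dots+h_{c-1}).
\end{align*}
Some $h_c$ equals 1, so $p\in\Delta_K$. We always have $z_c-\kappa\le f_c\le z_c$, so $\max f\ge3\kappa$. If $p_c>0$ then $h_c>0$, hence $f_c>\max f-\kappa\xi$ and $z_c>2\kappa=1/(2K)$. This proves the inclusion of supports.

Suppose that the supports are equal, and let $c_1<c_2<c_3$ be their first three elements. Every positive $z_c$ exceeds $1/(2K)$, so $P_c$ counts the elements of the support up to $c$, and $I_{i,\cdot}$ is the indicator of $c_i$. Thus $\zeta_i=z_{c_i}$, $f_{c_3}=\zeta_3$, and $f_{c_i}=\zeta_i-\kappa F_i(u)$ for $i=1,2$. From $|f_{c_i}-f_{c_3}|<\kappa\xi$ we get $|(\zeta_i-\zeta_3)/\kappa-F_i(u)|<\xi$. Since $\clip$ is 1-Lipschitz and fixes $F_i(u)$, it follows that $|u_i-F_i(u)|<\xi$.
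\end{proof}

We next make a cautious player evaluate this circuit and display the result in the probabilities of its first $K$ actions.

\begin{proposition}\label{pr:gadget}
Fix a rational $\theta\in(0,1)$, an integer $K\ge3$, and nonnegative integers $\beta_1,\dots,\beta_K$. Given $F$ and a rational $\gamma\in(0,1)$, one can construct in polynomial time $K$ \emph{class vectors} and $N$ \emph{guard vectors} in $\mathbb{Q}^d$, with $d$ and $N$ independent of $\gamma$, such that the following holds. Let the columns of $A$ be the guard vectors and any number of copies of the class vectors. Let $\rho$ be supported on class columns, and let $S\subseteq[K]$ be the set of classes that it uses. Then for every $x\in X(\rho)$ there is a $p\in\Delta_K$ with $\supp p\subseteq S$ and
\begin{equation}\label{eq:signal}
x_c=(1-\gamma)\,\frac{\beta_c+p_c}{1+\beta_1+\dots+\beta_K}\qquad(c\in[K]).
\end{equation}
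If moreover $\supp p=S$ and $|S|\ge3$, then a solution of $F$ can be computed from $x$ in polynomial time.
\end{proposition}
\begin{proof}
Using $\max\{a,b\}=a+\max\{0,b-a\}$, write the circuit of Proposition~\ref{pr:circuit} as
\[
w_i=\max\{0,L_i(z,w_1,\dots,w_{i-1})\}\qquad(i=1,\dots,T),
\]
where the $L_i$ and the output $p=p(z,w)$ are affine. Let $w^*(z)$ be the resulting vector $w$. Let $M\ge1$ bound the absolute values of all coefficients and constant terms of the $L_i$. Put $\lambda_i=(4M+1)^{-i}$, so that $M\sum_{i>l}\lambda_i\le\lambda_l/4$ for all $l\ge0$. We need two facts.

(a) If $w\ge0$, $w_i\ge L_i(z,w)$ for all $i$, and $w\ne w^*(z)$, then $\lambda\cdot w>\lambda\cdot w^*(z)$. To see this, let $y=w-w^*(z)$. Then $y_i\ge-M\sum_{l<i}|y_l|$, so $\sum_i\lambda_i\max\{0,-y_i\}\le\frac14\sum_i\lambda_i|y_i|$. Hence $\lambda\cdot y\ge\frac12\sum_i\lambda_i|y_i|>0$.

(b) $|\lambda\cdot w^*(z)-\lambda\cdot w^*(z')|\le\frac13\|z-z'\|_1$. Here $y=w^*(z)-w^*(z')$ satisfies $|y_i|\le M\|z-z'\|_1+M\sum_{l<i}|y_l|$. So $D=\sum_i\lambda_i|y_i|$ satisfies $D\le\frac14\|z-z'\|_1+\frac14D$.

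By induction on the gates, $1+\sum_iw^*_i(z)\le2(M+1)^T$ on $\Delta_K$. Put $\alpha=\gamma/(2(M+1)^T)$ and $d=2K+T+1$. Write each $x\in\Delta_d$ as $(x_1,\dots,x_K,\alpha z,\alpha w,x_d)$, which defines $z\ge0$ and $w\ge0$ as linear functions of $x$. Let $Q$ be the set of $x\in\Delta_d$ satisfying $\sum_cz_c=1$, all inequalities $w_i\ge L_i(z,w)$, and \eqref{eq:signal} with $p=p(z,w)$. By the choice of $\alpha$, for each $z\in\Delta_K$ the set $Q$ contains a point with coordinates $z$ and $w^*(z)$.

Every affine function on $\Delta_d$ is the restriction of a linear one, so we can write $Q=\{x\in\Delta_d:Cx\le0\}$. Put $\viol(x)=\max\{0,\max_i(Cx)_i\}$. By Hoffman's bound~\cite{Ho}, there is a $\Lambda>0$ such that each $x\in\Delta_d$ is within $\ell_1$-distance $\Lambda\viol(x)$ of $Q$. Bounding subdeterminants gives such a $\Lambda$ in polynomial time (see~\cite[Theorem 10.5]{S}). Put $\Theta=2\Lambda K/(\alpha\theta)$.

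We specify each column by its payoff against $x$. Class vector $c$ pays $Kz_c/(1-\theta)$. The guards pay $-1-\lambda\cdot w$ and, for each $i$, $-1-\lambda\cdot w-\Theta(Cx)_i$. Class payoffs are nonnegative, so the minimum over the columns is attained at a guard. If $\mu_c$ is the total weight that $\rho$ gives to class $c$, then
\[
\Phi_\rho(x)=K\mu\cdot z-\theta\,\lambda\cdot w-\theta-\theta\,\Theta\viol(x).
\]
The function $K\mu\cdot z-\theta\lambda\cdot w$ is $(K/\alpha)$-Lipschitz in $x$ for the $\ell_1$ norm. So if $x\notin Q$, the nearest point of $Q$ is strictly better. Thus every maximizer lies in $Q$, and by (a) it has $w=w^*(z)$.

Suppose that $z_c>0$ and $\mu_c=0$ at a maximizer. Move the mass $z_c$ to a class of weight at least $1/K$ and recompute $w^*$. The first term gains at least $z_c$, and by (b) the second loses at most $2z_c/3$, a contradiction. Hence $\supp p(z)\subseteq\supp z\subseteq S$, and Proposition~\ref{pr:circuit} gives the last assertion.
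\end{proof}

\begin{theorem}\label{th:one}
Assume (H). If $0<\epsilon_2<1$, then $s(0,\epsilon_2)\le1-e^{-3/2}$.
\end{theorem}
\begin{proof}
Suppose that some algorithm has success rate $1-e^{-3/2}+3\eta$ with $\eta>0$. By inclusion--exclusion, a uniformly random map $g:[K]\to[K]$ has no cycle of length 1 or 2 with probability
\[
\sum_{a+2b\le K}\frac{(-1)^{a+b}}{a!\,b!\,2^b}\cdot\frac{K!}{(K-a-2b)!\,K^{a+2b}}.
\]
This tends to $e^{-1}e^{-1/2}$ by dominated convergence. Fix $K\ge3$ for which it is at least $e^{-3/2}-\eta$.

Given $F$, apply Proposition~\ref{pr:gadget} with $\theta=\epsilon_2$, $\beta=0$ and $\gamma=1/2$. Let $A$ consist of the guards and $\lceil(K+N)/\eta\rceil$ copies of each class vector. For $c\in[K]$ let $b_c$ be the $c$th unit vector, and let all other columns of $B$ be constantly $-1$.

Call $\pi$ \emph{good} if $\pi(1),\dots,\pi(K)$ are class columns and the map $g$ sending $c$ to the class of $\pi(c)$ has no cycle of length 1 or 2. If $K$ columns are drawn with replacement, the probability of a repetition or a guard is at most $K(K+N)/m\le\eta$. So $\pi$ is good with probability at least $e^{-3/2}-2\eta$.

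Let $\pi$ be good, and consider any $\epsilon$-SE, with $x=\sigma_1$ and $\rho=\rho_2$. The constant columns of $B$ are strictly dominated, so $\supp\rho=\pi(R)$ for some nonempty $R\subseteq[K]$. The set of classes used by $\rho$ is $g(R)$. By Propositions~\ref{pr:lp} and~\ref{pr:gadget}, action $\pi(c)$ pays player 2 exactly $x_c=p_c/2$. Since $\rho$ is a best response,
\[
R\subseteq\supp p\subseteq g(R).
\]
As $|g(R)|\le|R|$, the three sets are equal and $g$ permutes $R$. There are no short cycles, so $|R|\ge3$, and $x$ yields a solution of $F$.

Running the algorithm on the shuffle therefore solves $F$ with probability at least $\eta$. Solutions can be checked and the trial can be repeated, which contradicts (H).
\end{proof}

If instead the player whose payoffs are shuffled is cautious, the other player can be made to undo the shuffle.

\begin{theorem}\label{th:two}
Assume (H). If $0<\epsilon_1<1$, then $s(\epsilon_1,\epsilon_2)=0$ for every $\epsilon_2$.
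\end{theorem}
\begin{proof}
By Proposition~\ref{pr:dual} we may assume that $\epsilon_2<1$. Apply Proposition~\ref{pr:gadget} with $\theta=\epsilon_1$, $K=3$, $\beta=(2,4,6)$ and $\gamma=1/14$. This time player 2 evaluates the circuit, so the $d$ coordinates become labels $1,\dots,d$. Add $m-d$ \emph{dummy} labels, each paying player 2 a constant smaller than all other entries of $B$. Call action $m$ the \emph{trap}.

Player 1 has one row for each guard vector. There is also a \emph{class row} $(j_1,j_2,j_3,c)$ for every ordered triple of distinct non-trap actions and every $c\in\{1,2,3\}$. On labels $1,\dots,d$, the row of $B$ is the guard vector in the first case, and class vector $c+1$ (modulo 3) in the second.

In $A$, the trap pays $-2$ in every row. Against a distribution $y$ on the other actions, guard rows pay $-1$ and the class row $(j_1,j_2,j_3,c)$ pays
\begin{equation}\label{eq:sort}
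14\,(y_{j_1}+2y_{j_2}+3y_{j_3})+(y_{j_c}-\beta_c/14),
\end{equation}
which is greater than $-1$.

With probability $1-d/m$ the trap receives a dummy label. Assume this, and consider any $\epsilon$-SE. Then $\tau_2$ is the trap. Its column is constant in both matrices, so $\rho_1$ and $\tau_1$ are optimal against $y=\rho_2$ alone. The strategy $y$ avoids actions with dummy labels, and therefore $\rho_1$ uses only class rows. Let $S$ be the set of their classes.

Apply Propositions~\ref{pr:lp} and~\ref{pr:gadget} with the players exchanged. We obtain $y_{\pi(c)}=(\beta_c+p_c)/14$ for $c=1,2,3$, where $\supp p\subseteq S$. These three probabilities lie in $[\frac2{14},\frac3{14}]$, $[\frac4{14},\frac5{14}]$ and $[\frac6{14},\frac7{14}]$, and all others are at most $\frac1{14}$. Write
\[
y_{j_1}+2y_{j_2}+3y_{j_3}=(y_{j_1}+y_{j_2}+y_{j_3})+(y_{j_2}+y_{j_3})+y_{j_3}.
\]
The triple $(\pi(1),\pi(2),\pi(3))$ maximizes all three summands, and any other triple loses at least $1/14$ in one of them. The second term of \eqref{eq:sort} lies in $[-\frac6{14},\frac5{14}]$ and cannot make up for this loss. So $\rho_1$ uses only this triple, for which the second term is $p_c/14$. Consequently it uses only indices $c\in\supp p$, and
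\[
\supp p\subseteq S\subseteq\{c+1:c\in\supp p\}.
\]
This forces $\supp p=S=\{1,2,3\}$, which yields a solution of $F$. If an algorithm had success rate $\eta>0$, then with $m=\lceil2d/\eta\rceil$ it would solve $F$ with probability at least $\eta/2$, contradicting (H).
\end{proof}

\section{Algorithms for shuffled games}
We now match Theorem~\ref{th:one}. Throughout this section $\epsilon_1=0$ and $\theta=\epsilon_2$.

We may assume that the algorithm knows $B$ and $\pi$ separately. Indeed, it can draw its own uniform permutation $\pi'$ and give label $v$ to column $\pi'(v)$ of the input. The resulting list of columns depends only on $\pi^{-1}\pi'$, so conditionally on that list $\pi'$ is uniform.

The basic step takes a few actions with known labels and one action $j_0$ whose label is withheld. It asks which label $j_0$ would need in order for these actions to support the rational part of an equilibrium.

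\begin{definition}
Let $j_0,\dots,j_{\ell-1}$ be distinct actions and $v_1,\dots,v_{\ell-1}$ distinct labels. A \emph{proposal} for these lists is a triple $(x,\rho,v_0)$ such that $v_0\notin\{v_1,\dots,v_{\ell-1}\}$, $\supp\rho\subseteq\{j_0,\dots,j_{\ell-1}\}$, $x\in X(\rho)$, and
\begin{equation}\label{eq:br}
b_{v_i}\cdot x=\max_v\,b_v\cdot x\qquad\text{whenever }\rho(j_i)>0.
\end{equation}
In a \emph{$\delta$-proposal}, the condition $x\in X(\rho)$ is relaxed to $\Phi_\rho(x)\ge\max\Phi_\rho-\theta\delta$.
\end{definition}

\begin{proposition}\label{pr:proposal}
A proposal always exists. One can be computed from $A$, $B$ and the two lists in deterministic polynomial time (i) if $\ell\le2$, or (ii) if $\theta=0$ and $\ell$ is fixed. Moreover, (iii) if $\theta>0$, $\ell$ is fixed and $A$ has entries in $[0,1]$, then a $\delta$-proposal can be computed in time polynomial in the input size and $1/\delta$.
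\end{proposition}
\begin{proof}
Give $j_i$ the payoff $b_{v_i}\cdot x$ for $i\ge1$, and give $j_0$ the maximum of $b_v\cdot x$ over all unlisted labels $v$. These payoffs are continuous in $x$, and $\Phi_\rho(x)$ is jointly continuous and concave in $x$. Kakutani's theorem gives $x\in X(\rho)$ with $\rho$ supported on the listed actions of highest payoff. That payoff is $\max_vb_v\cdot x$. Taking $v_0$ to be the best unlisted label gives a proposal.

(i) For $\ell=1$, compute any $x\in X(\rho)$ and let $v_0$ be the best label against it. For $\ell=2$, let $\rho^t$ put weight $t$ on $j_0$ and $1-t$ on $j_1$, and let
\[
\phi(x)=\max_{v\ne v_1}b_v\cdot x-b_{v_1}\cdot x.
\]
We need $x\in X(\rho^t)$ with $\phi(x)\ge0$ if $t>0$, and $\phi(x)\le0$ if $t<1$. For each $t$ we can compute a vertex of the polyhedron
\[
\{(x,h):x\in\Delta_d,\ h\le(A^Tx)_j\text{ for all }j\}
\]
that maximizes $(1-\theta)x^TA\rho^t+\theta h$. If the vertices for $t=0$ and $t=1$ both fail, then $\phi>0$ at the first and $\phi<0$ at the second. Bisect, maintaining $t^-<t^+$ and optimal vertices with $\phi(x^-)>0\ge\phi(x^+)$.

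Each vertex is optimal on a closed interval of values of $t$. An endpoint of such an interval is 0, 1, or the crossing point of the objective values of two vertices. It is therefore a rational with denominator at most some $D$ of polynomial bit length. Once $t^+-t^-<1/D^2$, the intervals of our two vertices must meet, since distinct such rationals differ by at least $1/D^2$.

We can find a common point $t^*$: it is $t^-$ if the two objective values agree as affine functions of $t$, and their unique crossing point otherwise. The whole segment from $x^-$ to $x^+$ lies in $X(\rho^{t^*})$. On it, $\phi$ is a maximum of $m-1$ affine functions and has a zero, which we compute exactly.

For the remaining cases, note that once $\rho$ and $v_0$ are fixed, finding $x$ is a linear program. So it is enough to list polynomially many candidates for $\rho$.

(ii) Consider the polyhedron of pairs $(\rho,h)$, where $\rho$ is a distribution on the listed actions and $(A\rho)_i\le h$ for all $i$. It has at most $(d+\ell)^\ell$ vertices. Given a proposal, take a vertex $(\rho',h')$ of the smallest face containing $(\rho,\max_i(A\rho)_i)$. Then $\supp\rho'\subseteq\supp\rho$, and every best response to $\rho$ is a best response to $\rho'$. So $(x,\rho',v_0)$ is also a proposal.

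(iii) Let $q=\lceil2\ell/(\theta\delta)\rceil$. Given a proposal, round $\rho$ to a distribution $\rho'$ whose entries are multiples of $1/q$, with $\supp\rho'\subseteq\supp\rho$ and $\|\rho-\rho'\|_1\le\ell/q$. Then $|\Phi_\rho-\Phi_{\rho'}|\le\ell/q$ everywhere, so $(x,\rho',v_0)$ is a $\delta$-proposal. There are at most $(q+1)^\ell$ candidates.
\end{proof}

\begin{algorithm}[ht]
\caption{Search for a $(0,\epsilon_2)$-safe equilibrium of a shuffled game}\label{al:search}
\textbf{Inputs}: Matrices $A,B$, permutation $\pi$, depth $k<m$.
\begin{algorithmic}
\For{each action $j_0\in[m]$}
\For{$\ell=1$ to $k$}
\State Compute a proposal $(x,\rho,v_0)$ for $j_0,\dots,j_{\ell-1}$ and $v_1,\dots,v_{\ell-1}$
\If{$\pi(v_0)=j_0$} \Return $(x,\rho)$
\EndIf
\State $v_\ell\gets v_0$ and $j_\ell\gets\pi(v_0)$
\EndFor
\EndFor
\State Report failure
\end{algorithmic}
\end{algorithm}

If Algorithm~\ref{al:search} returns, then $\pi(v_i)=j_i$ for all $i$, so \eqref{eq:br} says that $\rho$ is a best response to $x$ in the shuffled game. Proposition~\ref{pr:lp} then gives an $\epsilon$-SE.

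The search resembles the locker puzzle~\cite{CW}: each action inspects $k$ distinct labels adaptively, looking for its own. In the puzzle everyone must succeed, while we need only one success.

\begin{proposition}\label{pr:entropy}
Fix $k$ and let $H_k=1+\frac12+\dots+\frac1k$. Algorithm~\ref{al:search} fails with probability at most $e^{-H_k}+o(1)$ as $m\to\infty$, uniformly over all games. The same holds with $\delta$-proposals.
\end{proposition}
\begin{proof}
Let $E$ be the set of permutations on which the algorithm fails, and assume that it is nonempty. For $\pi\in E$, the run started at action $j$ produces a list $L_j$ of $k$ distinct labels that does not contain $\pi^{-1}(j)$. Each entry of $L_j$ is determined by $j$ and the values of $\pi$ at the earlier entries.

Draw $\pi$ uniformly from $E$. Independently, draw a uniform ordering $u_1,\dots,u_m$ of the labels, and put $U_r=\{u_1,\dots,u_r\}$. Reveal the ordering, and then reveal $\pi(u_m),\pi(u_{m-1}),\dots,\pi(u_1)$ in turn.

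Just before $\pi(u_r)$ is revealed, we know the set $\pi(U_r)$, and we can follow each list until it ends or first enters $U_r$. Call $j\in\pi(U_r)$ \emph{excluded} if $L_j$ first enters $U_r$ at $u_r$, and let $Z_r$ be the number of excluded actions. An excluded action cannot be $\pi(u_r)$. The chain rule for entropy therefore gives
\[
\ln|E|\le\sum_{r=1}^m\mathbb{E}\ln(r-Z_r)\le\ln m!-\sum_{r=1}^m\frac{\mathbb{E}Z_r}{r}.
\]

To bound $\mathbb{E}Z_r$, fix $\pi$ and $j$. The label $\pi^{-1}(j)$ lies in $U_r$ with probability $r/m$. Given this, $L_j$ avoids $U_r$ with probability $\binom{m-r}{k}/\binom{m-1}{k}\le(\frac{m-r}{m-1})^k$. Given any $U_r$ that meets $L_j$, the first entry of $L_j$ in $U_r$ equals $u_r$ with probability $1/r$. Summing over $j$ gives $\mathbb{E}Z_r\ge1-(\frac{m-r}{m-1})^k$. Hence
\[
-\ln\frac{|E|}{m!}\ \ge\ \sum_{r=1}^m\frac1r\left(1-\Big(\frac{m-r}{m-1}\Big)^k\right)\ \longrightarrow\ \int_0^1\frac{1-(1-t)^k}{t}\,dt=H_k.
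\]
The limit holds by bounded convergence, since every summand is at most $k/m$.
\end{proof}

Following the error measures in~\cite{G}, we call a profile a \emph{$\delta$-approximate} $\epsilon$-SE if each $\rho_i$ and $\tau_i$ is within $\delta$ of optimal for its objective.

\begin{theorem}\label{th:alg}
Let $\epsilon_1=0$ and fix $\eta>0$. There are randomized polynomial-time algorithms that find, in the shuffle of any game:
\begin{enumerate}
\item[(i)] an exact $\epsilon$-SE with probability at least $1-e^{-3/2}-\eta$;
\item[(ii)] if $\epsilon_2=0$, an exact $\epsilon$-SE with probability at least $1-\eta$;
\item[(iii)] if $\epsilon_2>0$ and $A$ has entries in $[0,1]$, a $\delta$-approximate $\epsilon$-SE with probability at least $1-\eta$, in time that is also polynomial in $1/\delta$.
\end{enumerate}
The polynomials may depend on $\eta$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{al:search} with the corresponding part of Proposition~\ref{pr:proposal}. Take $k=2$ in (i), and take $k$ with $e^{-H_k}\le\eta/2$ in (ii) and (iii). Proposition~\ref{pr:entropy} gives the stated probabilities once $m$ exceeds a constant $m_0(\eta)$.

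In (iii), $\rho$ is an exact best response to $x$. Let $\tau$ be a minimax strategy of the zero-sum game in the proof of Proposition~\ref{pr:lp}, and put $\sigma_2=\theta\tau+(1-\theta)\rho$. Then $\max_i(A\sigma_2)_i=\max\Phi_\rho$, so
\[
\Big(\max_i(A\sigma_2)_i-x^TA\sigma_2\Big)+\theta\Big(x^TA\tau-\min_j(A^Tx)_j\Big)=\max\Phi_\rho-\Phi_\rho(x)\le\theta\delta.
\]
Both bracketed errors are nonnegative, so both are at most $\delta$. The strategy $\tau_1$ has weight zero and can be chosen optimally.

For $m\le m_0$ we solve the game exactly. An $\epsilon$-SE exists~\cite[Theorem 1]{G}. By Carath\'eodory's theorem we can shrink the support of $x$ to at most $2m+1$ rows without changing $A^Tx$ or $B_\pi^Tx$, and this preserves the equilibrium. There are then polynomially many choices of supports for $x$, $\rho$ and $\tau$, and for each choice the equilibrium conditions are linear.
\end{proof}

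\begin{theorem}\label{th:main}
For every rational $\epsilon\in[0,1]^2$, the value $s(\epsilon)$ is at least the right-hand side of~\eqref{eq:main}. Under (H), equality holds.
\end{theorem}
\begin{proof}
Theorem~\ref{th:two} covers $0<\epsilon_1<1$. By Proposition~\ref{pr:dual} it remains to consider $\epsilon_1=0$. If $\epsilon_2=0$, use Theorem~\ref{th:alg}(ii). If $\epsilon_2=1$, an $\epsilon$-SE is a saddle point of $A$ and is found by linear programming. Otherwise combine Theorems~\ref{th:one} and~\ref{th:alg}(i).
\end{proof}

\section{Uniformly random payoffs}
The experiments in~\cite{G} use $\epsilon_1=0$ and payoffs drawn uniformly from $[0,1]$. Shuffling does not change the distribution of such a matrix $B$, so Theorem~\ref{th:alg} applies to them. One might suspect that our hardness results depend on the structure that survives in a shuffled matrix. We show that a separation from Nash equilibrium remains when every entry of $B$ is random. To keep the input finite, call a $d\times m$ matrix \emph{uniform} if its entries are independent and uniform on $\{i/2^m:1\le i\le2^m\}$.

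\begin{theorem}\label{th:uniform}
There is an absolute constant $c_0>0$ with the following property. Assume (H), and let $\epsilon_1=0$ and $0<\epsilon_2<1$. No randomized polynomial-time algorithm finds, for every $A$, an exact $\epsilon$-SE of $(A,B)$ with probability at least $1-c_0$ when $B$ is uniform.
\end{theorem}
\begin{proof}
Use Proposition~\ref{pr:gadget} with $\theta=\epsilon_2$, $K=3$ and $\beta=(1,1,1)$. Let $r$ be the least power of two with $r\ge6(N+1)$, and put
\[
m=r^3,\qquad\omega=1/(128r),\qquad\gamma=\theta\omega/4.
\]
Apply one positive affine map to all entries of the class and guard vectors so that they lie in $[0,1/2]$. This does not change the sets $X(\rho)$. Let $A$ consist of the $N$ guards, one extra column, and $m-N-1$ class columns, with at least $m/4$ of each class. The extra column pays $1-t/(2\gamma)$, where $t$ is the mass that $x$ puts outside the first three rows.

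If $\rho$ uses only class columns, then Proposition~\ref{pr:gadget} still applies. Indeed, the extra column can only lower $\Phi_\rho$, and it does not do so at the old maximizers, where $t=\gamma$. For arbitrary $\rho$ we have $\Phi_\rho(x)\le1-\theta t/(2\gamma)$, while the first row achieves $\Phi_\rho\ge0$. So every $\epsilon$-SE has $t\le2\gamma/\theta=\omega/2$.

Define the \emph{deficit} of column $j$ to be $D_j=(1-B_{1j},1-B_{2j},1-B_{3j})/\omega$. Consider the event that all of the following hold.
\begin{enumerate}
\item[(a)] For the guards and the extra column, all three coordinates of the deficit are at least 128.
\item[(b)] There are columns $j_1,j_2,j_3$, with $j_c$ of class $c+1$ (modulo 3), such that coordinate $c$ of $D_{j_c}$ lies in $[0,1)$ and its other two coordinates lie in $[24,25)$.
\item[(c)] For every other class column, some coordinate of the deficit is at least 128.
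\end{enumerate}
Condition (a) has probability at least $1-3(N+1)/r\ge1/2$ and is independent of the others. Different triples give disjoint events in (b) and (c), so these two conditions hold with probability at least
\[
(m/4)^3\,\omega^9\,(1-1/m)^{m-3}\ge4^{-3}\,128^{-9}/e.
\]
The whole event thus has probability at least $2^{-72}$. We take $c_0=2^{-73}$, making no attempt to optimize it.

On this event consider any $\epsilon$-SE, and put $q=(x_1,x_2,x_3)/(1-t)$. Column $j$ pays player 2 the amount $(1-t)(1-\omega\,q\cdot D_j)$ plus a number in $[0,t]$. Since $(1-t)\omega>t$, column $j$ is not a best response if $q\cdot D_j\ge q\cdot D_{j'}+1$ for some $j'$. By (a) and (b), it follows that $\rho_2$ uses only class columns. Proposition~\ref{pr:gadget} now gives $q_c=(1+p_c)/4$, with $\supp p$ contained in the set $S$ of classes used.

Some $c$ has $q_c\ge1/3$, and for it $q\cdot D_{j_c}\le24(1-q_c)+1\le17$. If $p_c=0$, then $q\cdot D_{j_c}\ge18$. The columns in (c) have $q\cdot D_j\ge32$. So $\rho_2$ uses only columns $j_c$ with $c\in\supp p$, and
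\[
\supp p\subseteq S\subseteq\{c+1:c\in\supp p\}.
\]
As before, $\supp p=S=\{1,2,3\}$ and we obtain a solution of $F$. An algorithm as in the statement would solve $F$ with probability at least $c_0$, contradicting (H).
\end{proof}

\section{Conclusion}
Assuming that PPAD is not solvable in randomized polynomial time, we determined for every rational $\epsilon$ how often an exact safe equilibrium of a shuffled two-player game can be found efficiently. Randomizing the opponent's preferences makes Nash equilibrium tractable with any fixed confidence, but for $\epsilon_1=0$ and $0<\epsilon_2<1$ the supremum is $1-e^{-3/2}$. Safety therefore carries a computational cost of its own, which worst-case PPAD-hardness does not reveal.

Our hard instances use carefully chosen payoffs for the cautious player, with polynomially many bits. When both matrices are uniform and $\epsilon_1=0$, we obtain exact solutions with probability arbitrarily close to $1-e^{-3/2}$ and approximate solutions with probability arbitrarily close to 1. We have not settled whether exact solutions can be found with high probability in that case. The corresponding success rates for more than two players also remain open.

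\end{document}
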